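# Characterizations of nondegenerate fully-completely-$\mathbf{Q_0}$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix belongs to $\mathbf{Q_0}$ if every feasible linear complementarity problem that it defines has a solution. Adler, Cottle and Verma characterized the row sufficient matrices by requiring this property of the $2\times2$ principal submatrices of all principal pivotal transforms, together with nonnegative diagonals and sign-change invariance. We obtain a test of bounded order that needs neither sign hypothesis. Let $M$ be nondegenerate, meaning that its principal minors are nonzero. If all principal submatrices of order at most five of all principal pivotal transforms of $M$ belong to $\mathbf{Q_0}$, then so do those of every order, including $M$. The number five is best possible, and the statement fails for degenerate matrices. If no transform of $M$ has a zero entry, five can be replaced by three. A nondegenerate semipositive matrix that passes the test has nonzero degree, and this degree can be exponentially large.

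*AMS classification:* 90C33, 15A39

*Keywords:* Linear complementarity problem; Matrix classes; Structural properties; Principal pivoting; Degree

## 1. Introduction

The basic existence question for the *Linear Complementarity Problem* (LCP) is to decide which matrices belong to $\mathbf{Q_0}$, the class for which feasibility implies solvability. Building on a theorem of Cottle and Guu [4], Adler, Cottle and Verma [1] showed that the row sufficient matrices, a subclass of $\mathbf{Q_0}$, are recognized by solvability in order two. Their test concerns the $2\times2$ principal submatrices of all principal pivotal transforms. Each must have a nonnegative diagonal and remain in $\mathbf{Q_0}$ under sign changes. These conditions exclude negative principal minors.

Does solvability in small orders still imply solvability in all orders when both sign conditions are removed? The class at issue is $\mathbf{Q_0^{cf}}$, the largest subclass of $\mathbf{Q_0}$ that is closed under principal pivoting and passage to principal submatrices.

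We answer this question affirmatively for nondegenerate matrices, through three characterizations of the nondegenerate members of $\mathbf{Q_0^{cf}}$. The first identifies a single kind of obstruction: a complementary pair of variables that the feasibility constraints force to be positive. The second shows that it suffices to look in orders at most five. Thus every nondegenerate matrix outside $\mathbf{Q_0}$, however large, has a principal pivotal transform with a principal submatrix of order at most five outside $\mathbf{Q_0}$. The third lowers five to three when no transform has a zero entry, as is true of almost all matrices. Both numbers are sharp.

Earlier work points in several related directions. Aganagić and Cottle [2] characterized $\mathbf{P_0}\cap\mathbf{Q_0}$, and a recent preprint [12] proves Stone's conjecture that this is the class of fully semimonotone $\mathbf{Q_0}$-matrices. Its nondegenerate members are just the $\mathbf P$-matrices. Cottle [3] characterized the completely-$\mathbf Q$ matrices. The completely-$\mathbf{Q_0}$ matrices of order less than four were determined in [8], and inheritance of the $\mathbf{Q_0}$-property was studied in [13]. Closest to our first characterization is the work of Doverspike and Lemke [6]. They found a condition on the faces of $\operatorname{pos}[I,-M]$ that is necessary for $M\in\mathbf{Q_0}$, and sufficient under further restrictions.

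Our main difficulty is the semipositive case, where this cone is the whole space and we must prove that the degree is nonzero. In the structured classes of [14,15], the $\mathbf Q$-matrices have degree $\pm1$. Here the degree is unbounded, and the proof shows that its local contributions cannot cancel.

## 2. Notation and terminology

Given $M\in\mathcal R^{n\times n}$ and $q\in\mathcal R^n$, the LCP $(q,M)$ is the system
$$w=q+Mz,\qquad w,z\geqslant0,\qquad z^{\mathrm T}w=0.$$
It is *feasible* if the first two conditions can be met. We write $e_i$ for a unit vector and $e$ for the vector of ones. Except for one matrix in Example 4.2, **all matrices defining LCPs below are nondegenerate**. Standard facts used without proof can be found in [5].

### 2.1. Principal transformations

The *system* of $M$ is the space $V=V(M)=\{(w,z):w=Mz\}$, together with its $2n$ coordinate functions, called *variables*. The variables $w_i,z_i$ have *index* $i$, and $x'$ denotes the other variable with the same index as $x$. Nondegeneracy says that
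$$\text{variables with distinct indices are linearly independent on }V.\tag{1}$$

Choose one *nonbasic* variable of each index and express the other variables in terms of these. The resulting matrix is a *tableau* of $V$. The $2^n$ tableaux are the principal pivotal transforms $\wp_\alpha(M)$. When working in a tableau $T$, we rename the variables so that $w=Tz$.

Let $A$ be a set of variables with distinct indices. The *subsystem* $V_A$ is the subspace on which they vanish, with both variables of each of these indices discarded. Its *order* is $n-|A|$, and it is *proper* if $A\neq\emptyset$. We write $V_x$ for $V_{\{x\}}$. The tableaux of subsystems are exactly the principal submatrices of tableaux of $V$.

### 2.2. Classes of matrices and structural properties

We have $M\in\mathbf{Q_0}$ if $(q,M)$ is solvable whenever it is feasible, and $M\in\mathbf Q$ if it is solvable for all $q$. We call $M$ *semipositive* if $Mz>0$ for some $z>0$. These properties are invariant under principal pivoting, so we also apply them to systems.

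As in [1], the superscripts $\mathbf c$ (completely) and $\mathbf f$ (fully) require a property of all principal submatrices and of all principal pivotal transforms, respectively. Thus $M\in\mathbf{Q_0^{cf}}$ means that all subsystems of $V(M)$ belong to $\mathbf{Q_0}$. We write $\mathbf Y_{[\leqslant r]}$ for the matrices whose principal submatrices of order at most $r$ belong to $\mathbf Y$.

Let $C(V)$ be the cone on which all variables are nonnegative. Let $D_i=D_i(V)$ be the cone on which all variables of index other than $i$ are nonnegative.

**Definition.** The index $i$ is *blocked* if $w_i\geqslant0$ and $z_i\geqslant0$ throughout $D_i$. A system is *unblocked* if neither it nor any of its subsystems has a blocked index.

In particular, $i$ is blocked if $D_i=\{0\}$. An index is a *sink* if its column in a tableau, and hence in every tableau, has a negative diagonal entry and no other nonzero entry. A sink is never blocked.

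### 2.3. Degree

Give the tableau $\wp_\alpha(M)$ the sign $\sigma=\operatorname{sgn}\det M_{\alpha\alpha}$. Call $q$ *generic* if none of its transforms $\wp_\alpha(q)$ has a zero entry. The *degree* $\deg V=\deg M$ is the sum of the signs of the tableaux with $\wp_\alpha(q)>0$. It is independent of the generic $q$, and $\deg M\neq0$ implies $M\in\mathbf Q$ [5, Section 6.1].

A tableau of $V_A$ inherits the sign of the corresponding tableau of $V$ in which $A$ is nonbasic. We always compute $\deg V_A$ with these inherited signs, which differ from the usual ones by a common factor. A system of order zero is regarded as semipositive, with degree equal to the sign of its one tableau. A pivot on a diagonal entry multiplies $\sigma$ by the sign of that entry.

## 3. Preliminary results

**Proposition 3.1.** *A system with a blocked index does not belong to $\mathbf{Q_0}$.*

**Proof.** Let $i$ be blocked and put $q=e_i-Me_i$. Then $z=e_i$ is feasible. Every feasible pair satisfies $(w-e_i,z-e_i)\in D_i$, so $w_i,z_i\geqslant1$. □

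The next observation goes back to Eaves [7].

**Proposition 3.2.** *If $V\in\mathbf{Q_0}$ is not semipositive, then some tableau of $V$ has a nonpositive row.*

**Proof.** The cone $\operatorname{pos}[I,-M]\neq\mathcal R^n$ is the union of the complementary cones, all of which are full-dimensional. One of them therefore has a facet in a supporting hyperplane of that cone. The corresponding row of its tableau is nonpositive. □

A *$k$-ray* is a nonzero $p\in C(V)$, taken up to positive multiples, at which a variable of each index other than $k$ vanishes. By (1), both variables of index $k$ are positive at $p$. Put
$$A(p)=\{x:x(p)=0<x'(p)\},\qquad J(p)=\{j:w_j(p)=z_j(p)=0\}.$$
The *core* of $p$ is the subsystem $V^p=V_{A(p)\cup\{z_k\}}$, whose index set is $J(p)$. We put $\delta(p)=\deg V^p$.

In a tableau with $A(p)$ nonbasic, column $k$ represents $p$. It vanishes on $J(p)$ and is positive elsewhere. Hence using $w_k$ in place of $z_k$ changes neither the tableaux of the core nor their signs.

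**Proposition 3.3.** *For each index $k$, $\deg V=\sum\delta(p)$, where the sum is over all $k$-rays.*

**Proof.** Let $q$ be generic, and compute the degree at $q+\tau(Me_k-e_k)$ for large $\tau$. In a tableau $T$ this vector becomes $\bar q+\tau(Te_k-e_k)$, where $\bar q$ is the transform of $q$. It is positive exactly when column $k$ represents a $k$-ray $p$, $\bar q_{J(p)}>0$, and $\bar q_k+\tau(t_{kk}-1)>0$.

The first two conditions and the sign of $T$ are unchanged by a pivot on $t_{kk}>0$. The third holds for exactly one of the two tableaux related by that pivot. So the tableaux representing $p$ contribute $\deg V^p$. □

Suppose that a tableau $T$ has $t_{aa}<0$. Put $\eta=\{l\neq a:t_{al}<0\}$ and $\zeta=\{l:t_{al}=0\}$. The *reduction of $T$ at row $a$* is the nondegenerate matrix
$$R_a(T)=\begin{bmatrix}-I&T_{\eta\zeta}\\0&T_{\zeta\zeta}\end{bmatrix}.$$
Its indices in $\eta$ are sinks.

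**Proposition 3.4.** *To each subsystem of $V(R_a(T))$, with index set $\beta$, there corresponds a subsystem of $V(T)$ with index set $\beta\cup\{a\}$. An index $i\in\beta\cap\zeta$ is blocked in one if and only if it is blocked in the other. The same holds for the condition $D_i=\{0\}$.*

**Proof.** In $V(T)$, eliminate the indices in $\zeta\setminus\beta$ by the same choice of variables as in the given subsystem. Set $z_l=0$ for all other $l\notin\beta\cup\{a\}$. On $D_i$, row $a$ forces $w_a=z_a=0$ and $z_{\beta\cap\eta}=0$. What remains are the conditions belonging to the block $T_{\zeta\zeta}$, together with
$$T_{l\zeta}z_\zeta\geqslant0\qquad(l\in\beta\cap\eta).$$
The sinks of $R_a(T)$ impose the same conditions on $z_\zeta$. In both cones, $z_\zeta$ determines $w_i$ and $z_i$ in the same way, and $z_\zeta=0$ only at the origin. □

We next describe the edge directions of an almost complementary path. A *$j$-sequence* consists of nonzero vectors $d^1,\dots,d^r$ of a system and sets $A_1,\dots,A_r$ of variables. Each $A_t$ contains one variable of every index other than $j$, and these variables vanish at $d^t$. The set $A_{t+1}$ arises from $A_t$ by replacing one variable $y'$ with $y$, where
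$$y(d^t)<0<y'(d^{t+1}).$$
We say that the sequence *turns* at the index of $y$.

**Proposition 3.5.** *Let the system of $\left[\begin{smallmatrix}-I&F\\0&N\end{smallmatrix}\right]$ be unblocked, and regard the rows of $F$ as linear functions on $V(N)$. If some row is positive at the first vector of a $j$-sequence of $V(N)$, then every row is nonnegative at every vector of the sequence.*

**Proof.** We use induction on the order of $N$. Suppose that $f(d^t)>0$ for a row $f$, belonging to the sink $a$. No row $g$ has $g(d^t)<0$. Otherwise $D_j=\{0\}$ in the subsystem defined by $A_t$ that retains only $j$ and the sinks of $f$ and $g$.

Suppose that the sequence now turns at $k$, replacing $y'$ with $y$. On the plane of $V(N)$ where $A_t\cap A_{t+1}$ vanishes, $y$ and $y'$ are coordinates, and
$$f=-\lambda y-\mu y',\qquad\lambda>0.$$
If $\mu>0$, then $D_j=\{0\}$ in the corresponding subsystem with indices $a,j,k$, which is impossible. If $\mu<0$, then $f(d^{t+1})>0$ and we repeat the argument.

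Let $\mu=0$, and take a tableau $T$ with $A_{t+1}$ nonbasic. Then $t_{aj}=0$ and $t_{ak}<0$. The reduction $R_a(T)$ is unblocked by Proposition 3.4. It has the form in the statement, with a smaller block in place of $N$. Its sinks include $\eta$ and the original sinks other than $a$.

Until the first turn outside $\zeta$, the vectors $d^{t+1},d^{t+2},\dots$ form a $j$-sequence for this smaller block, and $f$ vanishes on them. The row of the sink $k$ is $y'$, which is positive at $d^{t+1}$. By induction, the other rows of $F$ and the basic variables with indices in $\eta$ are nonnegative on these vectors. The first turn outside $\zeta$, if there is one, therefore cannot be in $\eta$. It occurs at an index $l$ with $t_{al}>0$, so $f$ is positive at the next vector and we repeat the argument. □

Our last preliminary result treats bounded feasible regions; compare [6].

**Proposition 3.6.** *If $V$ is unblocked and $C(V)=\{0\}$, then $V\in\mathbf{Q_0}$.*

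**Proof.** For $\alpha\neq\emptyset$, let $D_\alpha$ be the cone on which all variables with indices outside $\alpha$ are nonnegative. Call $\alpha$ *flat* if all these variables vanish on $D_\alpha$.

Let $\alpha$ be flat and $i\in\alpha$. In the subsystem with $z_{\alpha\setminus\{i\}}=0$, the cone $D_i$ is nonzero and lies in $D_\alpha$. Hence column $i$ of $M$ vanishes outside $\alpha$. It follows that $D_\alpha$ is a subspace of dimension $|\alpha|$.

Choose $g_\alpha\in D_\alpha$ in order of increasing $|\alpha|$. If $\alpha$ is not flat, make some variable with index outside $\alpha$ positive at $g_\alpha$. If $\alpha$ is flat, choose $g_\alpha$ outside the span of the vectors belonging to each chain of nonempty proper subsets of $\alpha$. This is possible because such a chain has at most $|\alpha|-1$ members. A positive combination of these vectors along a chain with largest member $\alpha$ is then a nonzero element of $D_\alpha$.

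Suppose that the polytope $P$ of feasible pairs for $(q,M)$ is nonempty and contains no solution. For $v=(w,z)\in P$, put
$$g(v)=\sum_{\alpha\neq\emptyset}\max\Bigl\{0,\ \min_{i\in\alpha}w_iz_i-\max_{i\notin\alpha}w_iz_i\Bigr\}\,g_\alpha,$$
where an empty maximum is zero. The sets with positive coefficients form a nonempty chain inside $\{i:w_iz_i>0\}$. Thus $g(v)\neq0$, and $v+tg(v)\in P$ for small $t>0$.

By Brouwer's theorem, some $v\in P$ is the nearest point of $P$ to $v+g(v)$. Then $g(v)^{\mathrm T}(u-v)\leqslant0$ for all $u\in P$, which fails for $u=v+tg(v)$. □

## 4. New characterizations of nondegenerate $\mathbf{Q_0^{cf}}$-matrices

### 4.1. First characterization: absence of blocked indices

Let $V$ be semipositive, so that $C(V)$ is a pointed cone of dimension $n$. A *ridge* is a face of codimension two. By (1), the variables vanishing on a face of codimension $r$ have at most $r$ distinct indices.

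Call $x$ *exposed* if it defines a facet of $C(V)$. Equivalently, some $v\in V$ has $x(v)=0\leqslant x'(v)$, with all variables of other indices positive. In that case $V_x$ is semipositive.

An index $i$ that is not blocked has an exposed variable. To see this, move from an interior point of $C(V)$ toward a point of $D_i\setminus C(V)$ until the boundary is reached. In particular, an unblocked semipositive system of order two has two extreme rays, one belonging to each index.

**Lemma 4.1.** *Let $V$ be unblocked and semipositive of order three. Suppose that $x$ and $x'$ define distinct facets meeting in a ray $v$. Then no other variable vanishes at $v$, and $\deg V_x=\deg V_{x'}$.*

**Proof.** Let $x$ have index 1, and let $p,p'$ be the other extreme rays of the two facets. They are extreme rays of $C(V_x)$ and $C(V_{x'})$. At each, exactly one of the indices 2, 3 has a vanishing variable.

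Suppose that this is index 2 in both cases, and let $u$ be an exposed variable of index 3. Then $u(p),u(p')>0$. The cone $C(V_u)$ has an extreme ray $r$ at which a variable of index 1 vanishes, say $x$. Since $x'$ and the variables of index 2 are nonnegative at $r$, the vector $r$ is a nonnegative combination of $v$ and $p$. As $u(r)=0$, it is a multiple of $v$. Hence $u$ is a combination of $x,x'$ with positive coefficients, and cannot be exposed.

We may therefore suppose that index 2 has a vanishing variable at $p$, and index 3 at $p'$. No variable of index 2 vanishes at $v$, since both extreme rays of $C(V_x)$ would then belong to index 2. The same reasoning in $V_{x'}$ excludes index 3.

Consequently $p$ is the only 3-ray of $V$. It is also the only 3-ray of $V_x$, with the same core. Proposition 3.3 gives $\deg V_x=\deg V$, and likewise $\deg V_{x'}=\deg V$. □

**Theorem 4.1.** *Let $V$ be the system of a nondegenerate matrix of order $n\geqslant1$.*

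(A) *Suppose that $V$ is semipositive, that its proper subsystems are unblocked, and, if $n\leqslant3$, that $V$ is unblocked. Then $\deg V\neq0$. The numbers $\deg V_x$, for exposed $x$, and $\delta(p)$, for all $k$ and all $k$-rays $p$, have the sign of $\deg V$. If $x,x'$ define distinct facets meeting in a ridge, no other variable vanishes on that ridge.*

(B) *If $V$ is unblocked, then $V\in\mathbf{Q_0}$.*

**Proof.** We prove both parts by induction on $n$. They are immediate for $n=1$, so let $n\geqslant2$. Steps 1–5 establish (A).

*Step 1: the assertion about ridges.* Suppose that another variable $y$ vanishes on the ridge $\rho$ defined by $x,x'$. Then $y=\lambda x+\mu x'$, and $\lambda,\mu>0$ by nonnegativity and (1). If $y'$ also vanished on $\rho$, the index of $y$ would be blocked in a subsystem of order two. So $n\geqslant3$, and only $x,x',y$ vanish on $\rho$. Lemma 4.1 excludes $n=3$.

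For $n\geqslant4$, choose a facet $G$ of $\rho$ on which $y'$ does not vanish. It is defined by a variable $u$ of a third index. At a relative interior point of $G$, all variables of $V_u$ other than $x,x',y$ are positive. Also, $x,x'$ are independent on $V_u$. Thus $V_u$ is semipositive and has the same forbidden configuration, contrary to induction.

*Step 2: the core of every $k$-ray $p$ is semipositive.* Suppose not. By (B) in smaller order and Proposition 3.2, some tableau $T$ with $A(p)$ nonbasic has a row $a\in J(p)$ that is nonpositive on $J(p)$. Here $t_{aa}<0$ and $t_{ak}=0$. Since $V$ is semipositive, $t_{aj}>0$ for some $j\notin J(p)\cup\{k\}$.

In the subsystem given by the principal submatrix on $\{k,a,j\}$, the variable $z_j$ is a positive combination of $z_a,w_a$. Near $p$, the cone of this subsystem is therefore defined by $z_a,w_a\geqslant0$. These variables are independent, and $z_j$ vanishes at $p$. This contradicts Lemma 4.1.

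*Step 3: the sign $s(x)=\operatorname{sgn}\deg V_x$ is the same for all exposed $x$.* By induction, $s(x)\neq0$. If $x,x'$ define the same facet, they are positive multiples of each other, and $s(x)=s(x')$. Thus each facet has a sign.

Suppose that exposed variables $x,y$ with different indices vanish at a point of $C(V)$ where all variables of the remaining indices are positive. Then $y$ is exposed in $V_x$, and $x$ in $V_y$. By induction,
$$s(x)=\operatorname{sgn}\deg V_{\{x,y\}}=s(y).\tag{2}$$

Call a ridge *mixed* if its two facets have opposite signs. By (2), these facets are defined by the two variables of one index. Since the adjacency graph of the facets is connected, it suffices to exclude a mixed ridge $\rho$, defined by $x,x'$. Step 1 excludes it for $n=2$, and Lemma 4.1 for $n=3$.

Let $n\geqslant4$, and let $G$ be any facet of $\rho$. The facets of $C(V)$ containing $G$ form a cycle. So $G$ lies in a second mixed ridge, defined by some $y,y'$. A variable of a third index must also vanish on $G$, since otherwise (2) gives $s(x)=s(y)=s(x')$. Thus at least three variables other than $x,x'$ vanish on each facet of $\rho$.

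By Step 1, no such variable vanishes on two facets of $\rho$. As $\rho$ has at least $n-2$ facets,
$$3(n-2)\leqslant2n-2.$$
Hence $n=4$, and exactly five variables $x,x',y,y',u$ vanish on $G$. Therefore $G$ is a $k$-ray $p$, where $k$ is the fourth index.

The core $V^p$ is semipositive by Step 2, so we may suppose that $y$ is exposed in it. Then $(V^p)_y$ is semipositive of order one. Thus the tableaux with nonbasic sets $\{x,y,u,z_k\}$ and $\{x',y,u,z_k\}$ have the same sign.

Now $p$ is also a $k$-ray of $V_x$, with a core of order one. By induction, the degree of this core has the sign $s(x)$. A system of order one with nonzero degree has that degree as the sign of both tableaux. So the first tableau above has sign $s(x)$, and likewise the second has sign $s(x')$. Hence $\rho$ is not mixed. We write $s$ for the common sign.

*Step 4: every $\delta(p)$ has the sign $s$.* Suppose first that there is an $x\in A(p)$. Add to $p$ a small interior vector of $C(V^p)$. The result vanishes exactly on $A(p)$, so $x$ is exposed, by (1). As $p$ has the same core in $V_x$, induction gives $\operatorname{sgn}\delta(p)=s(x)$.

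If $A(p)=\emptyset$, take a variable $x$ exposed in $V^p$. Adding a large multiple of $p$ to a witnessing vector shows that $x$ is exposed in $V$. The core of $p$ in $V_x$ is $(V^p)_x$. By induction,
$$s(x)=\operatorname{sgn}\deg(V^p)_x=\operatorname{sgn}\delta(p).$$

*Step 5: there is a $k$-ray for some $k$.* Suppose that there is none. Choose a tableau in which $z_1$ is exposed, and write it as
$$\begin{bmatrix}m&b^{\mathrm T}\\c&N\end{bmatrix}.$$
By induction, $N\in\mathbf Q$. Put $q=c+(\varepsilon,\dots,\varepsilon^{n-1})^{\mathrm T}$. Take $\varepsilon>0$ so small that, for every basis of $[I,-N]$, the basic variables are nonzero and keep their signs for all smaller $\varepsilon$.

Among the solutions of $(q,N)$, choose one maximizing $w_1=m+b^{\mathrm T}z$. Consider its tableau in $V$, with $z_1$ nonbasic. Column 1 is nonnegative off the diagonal. Its diagonal entry is negative, as there is no 1-ray. By semipositivity, row 1 has a positive entry in some column $j$.

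Increase the nonbasic variable of index $j$, and follow the almost complementary path of $(q,N)$, as in Lemke and Howson [11]. The path ends at another solution or in an unbounded edge. Its directions form a $j$-sequence, and $w_1$ strictly increases on its first edge. We claim that $w_1$ never decreases.

Let $\varepsilon\to0$ in the basic solutions along this path, and adjoin $z_1=1$ and $w_1$. Joining consecutive limits gives a polygonal path in $V$. On it, all variables other than $w_1$ are nonnegative, and complementarity holds outside $\{1,j\}$. It starts with $w_1<0$, and a point with $w_1=0$ would be a $j$-ray. So $w_1<0$ at every limit vertex.

Consider an edge on which $w_1$ strictly increases, followed by a turn at $k$ that replaces $y'$ with $y$. The zero variables of the other indices at this vertex define a subsystem with indices $1,j,k$. In it, $z_1,y,y'$ are coordinates, and
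$$w_1=-\theta z_1-\lambda y-\mu y',\qquad\lambda>0.$$
Evaluation at the limit vertex gives $\theta>0$. If $\mu>0$, this subsystem has $D_j=\{0\}$, contrary to hypothesis. If $\mu<0$, then $w_1$ strictly increases on the next edge.

Let $\mu=0$. Take a tableau $T$ in which $z_1$ and the zero variables of the next edge are nonbasic. Then $t_{11}<0$, $t_{1k}<0$ and $t_{1j}=0$. Row 1 has a positive entry, so $\{1\}\cup\eta\cup\zeta$ is a proper set of indices. By Proposition 3.4, $R_1(T)$ is unblocked.

The basic variable of index $k\in\eta$ increases on the next edge. By Proposition 3.5, no basic variable with index in $\eta$ decreases before the first turn outside $\zeta$. Until that turn, $w_1$ is constant. The turn, if it occurs, is at an index $l$ with $t_{1l}>0$, and $w_1$ then strictly increases again. This proves the claim.

By the choice of its starting point, the path cannot end at a solution. It ends in an unbounded edge, whose direction has $z_1=0$ and $w_1\geqslant0$. That direction is a $j$-ray, a contradiction. Proposition 3.3 and Step 4 now give $\operatorname{sgn}\deg V=s$, which completes (A).

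*Step 6: proof of* (B). Let $B$ be the set of variables that vanish throughout $C(V)$, and choose $u\in C(V)$ at which all other variables are positive. By Farkas's lemma,
$$\sum_{x\in B}c_xx=0\quad\text{on }V,\qquad\text{with all }c_x>0.\tag{3}$$
Let $\alpha,\beta,\gamma$ be the sets of indices having two, one and no variables in $B$. Choose the tableau $M$ so that $z_l\in B$ for $l\in\beta$.

In any subsystem obtained by eliminating indices of $\gamma$ only, (3) shows that $B$ vanishes on $D_i$ for each remaining $i\in\gamma$. Retaining just one such $i$, and using $D_i\neq\{0\}$, we obtain $M_{\alpha\gamma}=0$.

If $l\in\beta$, the same observation shows that the system of
$$\begin{bmatrix}-1&M_{l\gamma}\\0&M_{\gamma\gamma}\end{bmatrix}$$
is unblocked. Indeed, a vector showing that $i\in\gamma$ is not blocked in one of the above subsystems has $z_{\alpha\cup\beta}=0$ and $M_{l\gamma}z_\gamma\geqslant0$. The displayed matrix has order at most $n$, and $u$ shows that it is semipositive. By (A) it belongs to $\mathbf Q$. But $(q_\gamma,M_{\gamma\gamma})$ has only finitely many solutions, and none extends when the first right-hand entry is sufficiently negative. Hence $\beta=\emptyset$.

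Thus $M$ is block triangular. By (3) and Proposition 3.6, $M_{\alpha\alpha}\in\mathbf{Q_0}$. The block $M_{\gamma\gamma}$ is semipositive, so it belongs to $\mathbf Q$ by (A). A feasible problem is solved by treating first the block $\alpha$ and then the block $\gamma$. □

Combining Theorem 4.1 with Proposition 3.1 gives the first characterization.

**Theorem 4.2.** *A nondegenerate matrix $M$ belongs to $\mathbf{Q_0^{cf}}$ if and only if $V(M)$ is unblocked. If such a matrix is semipositive, then $\deg M\neq0$.*

**Example 4.1.** Let $M=ee^{\mathrm T}-cI$, where $0<c<n$ and $c$ is not an integer. Matrices of this kind are familiar sources of large degree; see [9]. The solutions of $(e,M)$ correspond to the supports $\alpha$ with $|\alpha|<c$, and have signs $(-1)^{|\alpha|}$. Hence
$$\deg M=(-1)^{\lfloor c\rfloor}\binom{n-1}{\lfloor c\rfloor}.$$

Every subsystem, say of order $m$, has a tableau $\frac{c}{c-k}\bigl(ee^{\mathrm T}-(c-k)I\bigr)$ for some integer $k\geqslant0$. This tableau is nonpositive if $c<k$, and it has a nonpositive inverse if $c-k>m$. Otherwise it has nonzero degree. In each case it belongs to $\mathbf{Q_0}$, so $M\in\mathbf{Q_0^{cf}}$. The degree in Theorem 4.2 can therefore be exponentially large.

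### 4.2. Second characterization: order five

Call a system *critical* if it has a blocked index, which we number 1, and its proper subsystems are unblocked. We shall bound the order of such a system.

A *positive relation* is a nontrivial identity $\sum c_xx=0$ with all $c_x\geqslant0$, involving no variable of index 1. Every positive relation is a sum of ones with minimal support, called *minimal*. The variables of a minimal relation satisfy no other linear dependence. If $D_1=\{0\}$, Farkas's lemma shows that every variable of index other than 1 occurs in a minimal relation. A relation involves both variables of a sink or neither.

**Lemma 4.2.** *A critical system of order $n\geqslant4$ has a positive relation. In each minimal relation, exactly one index occurs with both its variables.*

**Proof.** By Theorem 4.1(A) and Proposition 3.1, $V$ is not semipositive. Suppose that all variables of index other than 1 were positive at some point. That point would be interior to $D_1$, so $w_1,z_1$ would be positive there too. As this is impossible, Gordan's theorem gives a positive relation.

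Consider a minimal relation. Let $\alpha$ be the set of indices occurring twice, and let $A$ be the set of its remaining variables. By (1), $d=|\alpha|\geqslant1$. Suppose that $d\geqslant2$, and take a tableau with $A$ nonbasic.

The variables of the relation span a space of dimension $2d+|A|-1>d+|A|$. So some row in $\alpha$ has a nonzero entry in a column $l$ whose index does not occur in the relation. The principal submatrix on $\alpha\cup\{l\}$ then has $D_l=\{0\}$. By criticality, $n=d+1$. Since $2d-1\leqslant n$, we get $n\leqslant3$, a contradiction. □

Let $a$ be the index occurring twice in a minimal relation of such a system. Choose a tableau $T$ in which all variables of the relation except $w_a$ are nonbasic. Then row $a$ is nonpositive and $t_{a1}=0$.

Put $V'=V(R_a(T))$. By Proposition 3.4, $V'$ is critical of order $n-1$, and
$$D_1(V')=\{0\}\iff D_1(V)=\{0\}.\tag{4}$$
The set $\eta$ is nonempty, since otherwise $V'$ would be a proper subsystem of $V$. Every sink of $V$ other than $a$ lies in $\zeta$ and remains a sink. The members of $\eta$ are additional sinks. Thus passing to $V'$ never decreases the number of sinks.

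**Lemma 4.3.** *A critical system has at most two sinks. If it has two, then $D_1=\{0\}$.*

**Proof.** By repeated reduction and (4), it suffices to consider $n\leqslant3$. Index 1 is not a sink, so there are at most two sinks, and two only if $n=3$. In that case they impose the conditions $t_{21}z_1\geqslant0$ and $t_{31}z_1\geqslant0$ on $D_1$. By criticality neither condition is redundant. Hence $t_{21}t_{31}<0$, and $D_1=\{0\}$. □

**Lemma 4.4.** *Let $V$ be critical of order at least five, and let $V'$ be a reduction as above with $\eta=\{j\}$. Then no positive relation of $V'$ involves the index $j$. In particular, $D_1(V')\neq\{0\}$.*

**Proof.** Row $a$ gives
$$w_a+|t_{aa}|z_a+|t_{aj}|z_j=0.\tag{5}$$
Suppose that a minimal relation of $V'$ involves the sink $j$. By Lemma 4.2, its other variables have distinct indices, all in $\zeta\setminus\{1\}$.

The two variables of this sink sum to $T_{j\zeta}z_\zeta$. In $V$, each function $T_{l\zeta}z_\zeta$ differs from $w_l$ by a combination of $z_a,z_j$. We therefore obtain an identity on $V$ of the form
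$$w_j+\sum_{x\in A}c_xx+\lambda z_a+\mu z_j=0,$$
where all $c_x>0$ and the variables in $A$ have distinct indices in $\zeta\setminus\{1\}$. Add the least nonnegative multiple of (5) that makes all coefficients nonnegative. The resulting positive relation omits at least one of $w_a,z_a,z_j$.

If it omits $z_j$, then by (1) it involves both $w_a$ and $z_a$. These variables vanish on $D_1(V_{w_j})$, and by (5) so does $z_j$. Hence $D_1(V_{w_j})\subseteq D_1(V)$.

Otherwise it involves $z_j$ and omits a variable $x'$ of index $a$. Then $z_j$ vanishes on $D_1(V_x)$, and by (5) so does $x'$. Hence $D_1(V_x)\subseteq D_1(V)$.

In both cases index 1 is blocked in a proper subsystem, a contradiction. □

**Theorem 4.3.** *For a nondegenerate matrix $M$ of any order,*
$$M\in\mathbf{Q_0^{cf}}\iff M\in\bigl((\mathbf{Q_0})_{[\leqslant5]}\bigr)^{\mathbf f}.$$

**Proof.** Necessity is immediate. For sufficiency, Theorem 4.2 and Proposition 3.1 reduce the problem to showing that every critical system $V$ has order $n\leqslant5$.

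First suppose that $V$ has two sinks and $n\geqslant5$. By Lemma 4.3, $D_1(V)=\{0\}$. Any reduction $V'$ has at most two sinks, so $|\eta|=1$. Then Lemma 4.4 contradicts (4). Thus a critical system of order at least five has at most one sink.

Now suppose that $n\geqslant6$. A reduction $V'$ has order at least five, so $\eta=\{j\}$ for some $j$. By Lemma 4.2, $V'$ has a minimal relation, and by Lemma 4.4 this relation does not involve $j$. The corresponding reduction $V''$ retains the sink $j$ and acquires another. Hence $D_1(V'')=\{0\}$. By (4), $D_1(V')=\{0\}$, contrary to Lemma 4.4. □

One consequence is a sufficient condition involving only the signs of principal minors. The case of a single negative minor corresponds, by pivoting, to the $\mathbf N$-matrices studied in [10].

**Corollary 4.1.** *Let $M$ be nondegenerate. If the index sets of any two of its negative principal minors have a symmetric difference of size at least six, then $M\in\mathbf{Q_0^{cf}}$.*

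**Proof.** A subsystem of order at most five has at most one tableau of negative sign. If its degree is nonzero, it belongs to $\mathbf Q$. If its degree is zero, every complementary cone lies in the cone of the negative tableau. The union of the complementary cones is then convex, so the subsystem belongs to $\mathbf{Q_0}$. □

The next example shows that neither the number five nor the nondegeneracy hypothesis of Theorem 4.3 can be relaxed.

**Example 4.2.** For $k\in\{3,4\}$, define a matrix $M_k$ with indices $0,1,\dots,k,*$ by
$$w_0=-z_0,\qquad w_j=-f-z_{j+1}\quad(1\leqslant j\leqslant k),\qquad w_*=f-z_*,$$
where $f=z_0-\sum_{j=1}^kz_j$ and $z_{k+1}$ means $z_1$. The matrix
$$M_3=\begin{bmatrix}-1&0&0&0&0\\-1&1&0&1&0\\-1&1&1&0&0\\-1&0&1&1&0\\1&-1&-1&-1&-1\end{bmatrix}$$
is nondegenerate, while $M_4$, of order six, is degenerate. The identities $w_*+z_*+w_j+z_{j+1}=0$ give $D_0=\{0\}$. The proof of Proposition 3.1, which does not use nondegeneracy, shows that $M_k\notin\mathbf{Q_0}$.

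We claim that every proper principal submatrix of every principal pivotal transform of $M_k$ belongs to $\mathbf{Q_0}$. Take a feasible problem for such a submatrix, and consider its part with indices in $\{1,\dots,k\}$, with $z_0$ as a parameter. The middle block $N$ of $M_k$ satisfies
$$y^{\mathrm T}Ny=(e^{\mathrm T}y)^2-\sum_jy_jy_{j+1}\geqslant(1-1/k)(e^{\mathrm T}y)^2.$$

A Farkas certificate of infeasibility for this part comes from an identity $\sum_j(y_jw_j+u_jz_j)=-(e^{\mathrm T}y)z_0$, with $u=-N^{\mathrm T}y$ and all $y_ju_j\geqslant0$. Then $y^{\mathrm T}Ny\leqslant0$, so $e^{\mathrm T}y=0$. Feasibility of this part is thus independent of $z_0$. Since its matrix is positive semidefinite, it has a solution for every $z_0$.

The identities
$$f=z_0-\sum_{j=1}^kz_j=-\frac{z_0+\sum_{j=1}^kw_j}{k-1}=-w_l-z_{l+1}\qquad(1\leqslant l\leqslant k)$$
hold in the problem up to additive constants. At a solution, choose a zero variable of each middle index, including the variables fixed in forming the submatrix. One of the displayed expressions uses only these variables and $z_0$. Hence the solution maximizes $f$ for the given $z_0$.

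If a middle index has been eliminated, the first two expressions cannot both arise. The maximum of $f$ is then monotone in $z_0$, so we can move $z_0$ to an end of its interval, where $z_0w_0=0$, without losing feasibility. Setting $z_*=0$ completes a solution. If index $0$ or $*$ has been eliminated, no monotonicity is needed. This proves the claim.

### 4.3. Third characterization: order three

**Theorem 4.4.** *Let $M$ be nondegenerate, and suppose that no principal pivotal transform of $M$ has a zero entry. Then*
$$M\in\mathbf{Q_0^{cf}}\iff M\in\bigl((\mathbf{Q_0})_{[\leqslant3]}\bigr)^{\mathbf f}.$$

**Proof.** As noted after Lemma 4.2, a critical system of order at least four has a tableau with a zero entry. So every critical subsystem of $V(M)$ has order at most three. Theorem 4.2 and Proposition 3.1 complete the proof. □

**Example 4.3.** Order two does not suffice. All minors of
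$$M=-\begin{bmatrix}3&1&-1\\-1&3&1\\1&-1&3\end{bmatrix}$$
are nonzero, so no tableau has a zero entry. Since $-M$ has positive principal minors, every tableau has a negative diagonal. A system of order two with a negative diagonal is unblocked: for each $i$, one of $z=\pm e_i$ gives a vector of $D_i$ with $w_iz_i<0$. Thus all proper subsystems belong to $\mathbf{Q_0}$. However, $w_2+w_3+2z_2+4z_3=0$, which gives $D_1=\{0\}$. Hence $M\notin\mathbf{Q_0}$.

## 5. Conclusions

Among nondegenerate matrices, $\mathbf{Q_0^{cf}}$ is characterized by the absence of blocked indices, and it coincides with $((\mathbf{Q_0})_{[\leqslant5]})^{\mathbf f}$. When no principal pivotal transform has a zero entry, order three suffices. In this setting, the passage from small orders to all orders found in [1] for row sufficiency needs neither nonnegative diagonals nor sign-change invariance. Like the test in [1], these tests range over all principal pivotal transforms.

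The degenerate case is not settled here. We do not know whether the absence of blocked indices characterizes $\mathbf{Q_0^{cf}}$ for all matrices, or whether some fixed order suffices for them. By Example 4.2, such an order would have to be at least six.

## References

[1] I. Adler, R.W. Cottle, S. Verma, New characterizations of row sufficient matrices, Linear Algebra Appl. 430 (2009) 2950–2960.

[2] M. Aganagić, R.W. Cottle, A constructive characterization of $\mathbf{Q_0}$-matrices with nonnegative principal minors, Math. Prog. 37 (1987) 223–231.

[3] R.W. Cottle, Completely-$\mathbf Q$ matrices, Math. Prog. 19 (1980) 347–351.

[4] R.W. Cottle, S.-M. Guu, Two characterizations of sufficient matrices, Linear Algebra Appl. 170 (1992) 65–74.

[5] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[6] R.D. Doverspike, C.E. Lemke, A partial characterization of a class of matrices defined by solutions to the linear complementarity problem, Math. Oper. Res. 7 (1982) 272–294.

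[7] B.C. Eaves, The linear complementarity problem, Manage. Sci. 17 (1971) 612–634.

[8] J.T. Fredricksen, L.T. Watson, K.G. Murty, A finite characterization of $K$-matrices in dimensions less than four, Math. Prog. 35 (1986) 17–31.

[9] R. Howe, On a class of linear complementarity problems of variable degree, in: B.C. Eaves et al. (Eds.), Homotopy Methods and Global Convergence, Plenum, New York, 1983.

[10] M. Kojima, R. Saigal, On the number of solutions to a class of linear complementarity problems, Math. Prog. 17 (1979) 136–139.

[11] C.E. Lemke, J.T. Howson, Jr., Equilibrium points of bimatrix games, J. Soc. Indust. Appl. Math. 12 (1964) 413–423.

[12] S.M. Miri, S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.

[13] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone, $\mathbf{Q_0}$-matrices, SIAM J. Matrix Anal. Appl. 16 (1995) 1268–1286.

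[14] S. Pratihar, M.S. Gowda, K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.

[15] R. Sridhar, The degree of an exact order matrix, Math. Oper. Res. 21 (1996) 427–441.
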